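# Filtered Combinatorial Bandits with Economies of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many search problems a larger patrol is a less effective one. We determine the optimal regret of a Combinatorial Multi-Armed Bandit (CMAB) problem with this feature. A searcher chooses any subset $S$ of $k$ cells, objects appear at unknown Poisson rates, and each object in $S$ is detected with probability $|S|^{-\alpha}$, where $0<\alpha<1$. Existing guarantees for filtered feedback are at least cubic in $k$, and the usual bandit lower bounds suggest that one factor of $k$ must remain in the leading term. We show that only $\ln k$ remains. If $N$ bounds the number of detections expected from the best subset over the horizon, the minimax regret is of order
$$\min\Big\{N,\ \sqrt{N\ln k}+k\ln^2(2+N/k)\Big\}$$
at every horizon, with constants depending only on $\alpha$. We also give matching gap-dependent bounds for small gaps, and find the long-run minimax regret, up to absolute constants, for every strictly submodular search time. The improvement arises because the filter forces every instance to satisfy a margin condition.

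## 1 Introduction

This paper asks how far the regret guarantees for CMAB problems with filtered feedback can be improved. The model is due to Grant et al. (2017), who built on the framework of Chen et al. (2013). An agent repeatedly searches a subset of $k$ cells, and each object is detected with a known probability that falls as the subset grows. Only detected objects are observed and rewarded.

We study detection probabilities $1/\tau(S)$, where $\tau(S)$ is the time needed to patrol $S$. Our main case is $\tau(S)=|S|^\alpha$. With all rates at most one, the bound of Grant et al. (2017) over $n$ rounds is then of order $k^{3+2\alpha}\Delta_{\max}\Delta_{\min}^{-2}\ln n$. Here $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest positive reward gaps. The sharper bound of Grant et al. (2020), derived for perimeter surveillance, evaluates to $k^{3+\alpha}\Delta_{\min}^{-1}\ln n$ at these detection probabilities. For unfiltered semibandits with independent arms, the best coefficient of $\ln n$ valid for all action sets is of order $k/\Delta_{\min}$ (Degenne and Perchet, 2016; Wagenmaker et al., 2021).

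Write $\rho$ for the optimal reward per round, and $N=n\rho$. These results suggest $k\rho\Delta_{\min}^{-1}\ln n$ and $\sqrt{kN}$ as the limits of improvement, and for $\alpha=1$ these are indeed lower bounds. We show that for every $\alpha\in(0,1)$ the true leading terms are
$$\frac{\rho\ln k}{\Delta_{\min}}\ln n\qquad\text{and}\qquad\sqrt{N\ln k}.$$
Although all $2^k-1$ subsets are available and nothing is known about the rates, the problem has about $\ln k$ effective arms. Learning the individual cells adds $k\ln^2(2+N/k)$ to the minimax regret, and we prove that this term is also necessary.

To our knowledge this effect has not been identified before. The closest results concern actions that are nested in an order *known in advance*. Grant and Szechtman (2021) study filtered Poisson search over the initial segments of a line, and our first lower bound shares with theirs the use of nested sets with geometrically decreasing detection probabilities. Chen et al. (2018) obtain regret independent of the number of items in assortment planning, where known revenues supply the order. In our problem the order must be learned.

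We use several other established ideas. Margin conditions originate in classification (Mammen and Tsybakov, 1999) and are often *assumed* in bandit problems (Perchet and Rigollet, 2013). The squared logarithm has the same origin as the Bayes regret found by Lai (1987). Our algorithm combines one-sided elimination (Zhao and Chen, 2019) with horizon-dependent bonuses in the spirit of Audibert and Bubeck (2009). The uncrossing argument and greedy vectors for submodular functions go back to Edmonds (1970).

Section 2 describes the search problem and Section 3 sets out the framework. Section 4 gives the main results and the lower bounds. Section 5 presents the algorithm, and Section 6 is a short discussion. Longer proofs are in the appendices.

## 2 Motivating Example – Search with Economies of Scale

### 2.1 Problem Specification

Suppose a searcher visits the cells of $S$ on a repeated tour of duration $\tau(S)\ge1$, and each object stays visible for one unit of time. An object appearing at a uniformly random moment of the tour is found with probability $1/\tau(S)$.

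Tours typically have economies of scale. The shortest tour through $s$ random sites in a fixed planar region has length of order $\sqrt s$ (Beardwood et al., 1959). This suggests the stylised model $\tau(S)=|S|^\alpha$, with $\alpha=1/2$ in the plane.

### 2.2 Link to Margin Conditions

Let $\mu_i$ be the rate of cell $i$ and write $\mu(S)=\sum_{i\in S}\mu_i$. With $\rho=\max_S\mu(S)/\tau(S)$, the deficit $D(S)=\rho\tau(S)-\mu(S)$ is nonnegative. Since $\mu$ is additive,
$$D(S)+D(S')\ \ge\ \rho\,\big[\tau(S)+\tau(S')-\tau(S\cup S')-\tau(S\cap S')\big].\tag{1}$$
Under economies of scale, the bracket is positive unless one set contains the other. Two good patrols must therefore be nearly nested.

The standard hard instances for bandits have many interchangeable borderline arms, and (1) excludes them. Lemma 7 makes this quantitative.

## 3 Framework

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. The known function $\tau$ has $\tau(\emptyset)=0$, and $\tau(S)\ge1$ otherwise. The vector $\mu\in[0,\infty)^k$ is unknown.

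In round $t=1,\dots,n$ the agent selects a nonempty $S_t\subseteq[k]$. Independent $\mathrm{Pois}(\mu_i)$ counts are generated and binomially filtered with probability $1/\tau(S_t)$. She therefore observes independent $\mathrm{Pois}(\mu_i/\tau(S_t))$ variables for $i\in S_t$. Her expected reward is
$$r_\mu(S_t)=\mu(S_t)/\tau(S_t).$$
We set $r_\mu(\emptyset)=0$. Policies may randomise and may depend on $n$. We work under one of two assumptions, the first of which implies the second.

***Assumption 1** – Power law:* $\tau(S)=|S|^\alpha$ for some $\alpha\in(0,1)$.

***Assumption 2** – Strict submodularity:* $\tau$ is nondecreasing, and the bracket in (1) is positive whenever neither set contains the other.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences.

We use two standard tools. First, a unit-rate Poisson process $\Pi$ satisfies the maximal form of Bernstein's inequality,
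$$\mathbb P\Big(\sup_{s\le V}|\Pi(s)-s|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2V+2y/3}\Big).\tag{2}$$
Second, if $\mathbb P,\mathbb P'$ are the laws of the history under two instances, every event $E$ satisfies
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.\tag{3}$$
The divergence in (3) is the $\mathbb P$-expected sum of the one-round divergences (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). We bound these using $\mathrm{KL}(\mathrm{Pois}(x),\mathrm{Pois}(x'))\le(x-x')^2/x'$.

## 4 Optimal Regret

### 4.1 Regret Notation

Let $\rho=\mathrm{opt}_\mu=\max_Sr_\mu(S)$. We assume $\rho>0$, since otherwise there is no regret. Let $\Delta_{\min}$ be the smallest positive value of $\rho-r_\mu(S)$, and define
$$\mathrm{Reg}_{n,\mu}=n\rho-\mathbb E\sum_{t=1}^nr_\mu(S_t),\qquad \mathcal R_n(B)=\inf_{\text{policies}}\ \sup_{\mu:\ \mathrm{opt}_\mu\le B}\mathrm{Reg}_{n,\mu}.$$
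A policy, specified for each horizon, is *consistent* if $\mathrm{Reg}_{n,\mu}=o(n^\varepsilon)$ for every $\mu$ and every $\varepsilon>0$.

### 4.2 Main Results

***Theorem 1:*** Under Assumption 1, let $k\ge2$, $n\ge1$ and $0<B\le k^{1-\alpha}$. Then
$$c\,\Phi_k(nB)\le\mathcal R_n(B)\le C\,\Phi_k(nB),\qquad \Phi_k(N)=\min\Big\{N,\ \sqrt{N\ln k}+k\ln^2(2+N/k)\Big\}.$$
The upper bound is attained without knowledge of $B$.

The range of $B$ covers every $\mu\in[0,1]^k$.

***Theorem 2:*** Under Assumption 1, there is a policy such that, for every $\mu$,
$$\mathrm{Reg}_{n,\mu}\le C\Big(\frac{\rho}{\Delta_{\min}}+k+\rho\Big)\ln k\,\ln(2+n\rho).$$
Conversely, for every $\rho>0$ and $0<\Delta_{\min}\le(1-2^{-\alpha})^2\rho/2$, there is an instance with these parameters on which every consistent policy has
$$\liminf_{n\to\infty}\frac{\mathrm{Reg}_{n,\mu}}{\ln n}\ge\frac{c\,\rho\ln k}{\Delta_{\min}}.$$

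These bounds match whenever $\rho/\Delta_{\min}\ge k+\rho$.

For general $\tau$, let the *depth* $d_\tau$ be the largest number of sets in a chain of nonempty sets along which $\tau$ at least doubles at each step. Thus $d_\tau\le1+\log_2(1/\gamma_{\min})$, where $\gamma_{\min}$ is the smallest detection probability.

***Theorem 3:*** There are absolute constants $c,C>0$ such that, under Assumption 2 with $d_\tau\ge2$, every $B>0$ satisfies
$$c\sqrt{d_\tau}\le\liminf_{n\to\infty}\frac{\mathcal R_n(B)}{\sqrt{nB}}\le\limsup_{n\to\infty}\frac{\mathcal R_n(B)}{\sqrt{nB}}\le C\sqrt{d_\tau}.$$

*Proofs:* The lower bounds are derived in Section 4.3. The upper bounds follow from Propositions 8 and 9.

### 4.3 Lower Bounds

The first lemma measures the cost of choosing between patrols of very different sizes.

***Lemma 4:*** Let $g\in[0,\infty)^k$ satisfy $g(S)\le\tau(S)$ for all $S$, with equality on nonempty sets $S_0,\dots,S_d$, where $d\ge1$. Suppose there are disjoint sets $G_l\subseteq S_l\setminus S_0$ with $g(G_l)\ge a\tau(S_l)$ for $l=1,\dots,d$, where $0<a\le1$. Then, with an absolute constant $c$,
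$$\mathcal R_n(B)\ge c\,a^2\min\{nB,\sqrt{nBd}\}.$$
Further, for $\rho>0$ and $0<\delta\le a/2$, let $\mu^0$ equal $\rho g$ on $S_0$ and $(1-\delta)\rho g$ elsewhere. Every consistent policy has $\liminf_n\mathrm{Reg}_{n,\mu^0}/\ln n\ge a^2d/(4\delta)$.

The second measures the cost of deciding which cells belong to the patrol.

***Lemma 5:*** Under Assumption 1, put $M=nB/k$ and $\psi(M)=\min\{M,\ln^2(2+M)\}$. Then
$$\mathcal R_n(B)\ge c\,k\psi(M)-CM\sqrt k.$$

The lemmas are proved in Appendices A and B.

*Lower bound in Theorem 1:* Apply Lemma 4 with
$$g_i=i^\alpha-(i-1)^\alpha,\quad S_l=[2^l],\quad G_l=S_l\setminus S_{l-1},\quad d=\lfloor\log_2k\rfloor,\quad a=1-2^{-\alpha}.$$
With $N=nB$, this gives $\mathcal R_n(B)\ge c\min\{N,\sqrt{N\ln k}\}$. Since $\Phi_k(N)\le\min\{N,\sqrt{N\ln k}\}+k\psi(M)$, it remains to show $\mathcal R_n(B)\ge ck\psi(M)$. Let $k_0$ be a large constant depending on $\alpha$.

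- If $k<k_0$ or $N>k^3$, then $k\psi(M)\le C\min\{N,\sqrt N\}$, and the first bound suffices.
- If $k\ge k_0$ and $M\le k^{1/4}$, then $M\sqrt k\le Ck^{3/4}\psi(M)$, and Lemma 5 suffices.
- Otherwise, apply the previous case at the shorter horizon $\lfloor k^{5/4}/B\rfloor$. Minimax regret is nondecreasing in the horizon, so $\mathcal R_n(B)\ge ck\ln^2k$. This suffices because $M\le k^2$. $\square$

*Lower bound in Theorem 2:* Use the same $g$ and the same sets. Under $\mu^0$, the set $\{1\}$ has reward $\rho$, and other singletons have reward at most $(1-\delta)\rho$. The best set of size $s\ge2$ has reward $\rho(1-\delta(1-s^{-\alpha}))$. Hence $\Delta_{\min}=a\delta\rho$, and Lemma 4 gives the coefficient $a^3d\rho/(4\Delta_{\min})$. $\square$

*Lower bound in Theorem 3:* Take a doubling chain $S_0\subset\dots\subset S_{d_\tau-1}$, and order the cells so that its members are initial segments. Put $g_i=\tau([i])-\tau([i-1])$. For $i\in S$, submodularity gives $g_i\le\tau(S\cap[i])-\tau(S\cap[i-1])$, so $g(S)\le\tau(S)$. Apply Lemma 4 with $G_l=S_l\setminus S_{l-1}$ and $a=1/2$. $\square$

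Strictness cannot be dropped from Theorem 3. For $\tau(S)=|S|$, Lemma 4 applies to the singletons with $g_i=1$, $a=1$ and $d=k-1$, and gives $\mathcal R_n(B)\ge c\min\{nB,\sqrt{knB}\}$.

## 5 Nested-UCB

### 5.1 General Algorithm Statement and Regret Bound

Fix a scale $\theta>0$, and put
$$\lambda=\mu/\theta,\qquad v=\rho/\theta,\qquad H=n\theta.$$
We regard a round as lasting $\theta$ units of time. The horizon is then $H$, and playing $S$ costs $v-r_\lambda(S)$ per unit of time.

To *probe $A$ at exposure $w$*, put $s=w\tau(A)/\theta$, play $A$ for $\lceil s\rceil$ rounds, and record each detection with probability $s/\lceil s\rceil$. Dividing the recorded counts by $w$ gives independent estimates $\hat\lambda_i\sim\mathrm{Pois}(w\lambda_i)/w$ for $i\in A$. Probing the empty set takes no rounds.

The algorithm has $L$ *blocks*. Block $b$ has a finite set of real *labels*, stages $j=1,\dots,J_b+1$, exposures $w_{b,j}$ and tolerances $\epsilon_{b,j}$. At stage $j$, label $p$ carries a set $A_{b,j}(p)$, which decreases as $p$ increases. An implementation specifies how estimates on this set determine an empirical score $\hat W_{b,j}(p)$ and the next set $A_{b,j+1}(p)$.

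> **Algorithm 1: Nested-UCB**
>
> **Initialisation Phase:** Put each block at stage 1, with index $+\infty$ and with pointer $p_{b,1}$ at its smallest label.
>
> **Loop Phase:** Until the horizon is reached, select a block $b$ of largest index, and let $j$ be its stage.
>
> If $j=J_b+1$, play $A_{b,j}(p_{b,j})$ until the end (or any set, if it is empty). Otherwise:
>
> 1. Probe $A_{b,j}(p_{b,j})$ at exposure $w_{b,j}$.
> 2. For all labels $p\ge p_{b,j}$, compute $\hat W_{b,j}(p)$ and $A_{b,j+1}(p)$. Let $\hat M$ be the largest of these scores.
> 3. Let $p_{b,j+1}$ be the smallest label $p\ge p_{b,j}$ with $\hat W_{b,j}(p)\ge\hat M-\epsilon_{b,j}$.
> 4. Set the index of $b$ to $\hat M+\epsilon_{b,j}$, and advance its stage.

Each pair $(b,j)$ is probed at most once. In the analysis we may therefore draw an independent table of estimates $\hat\lambda_{b,j,i}$ in advance and let probes reveal its entries. This defines the sets and scores for all labels and stages.

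***Lemma 6:*** Let $v\le1$ and $t_{b,j}=2^jt_b$, where $t_b\ge1$ and $t_{b,J_b}\ge H/2$. Suppose there are a number $W^*$, a constant $C_0$, and random variables $W_{b,j}(p)$ and $\zeta_{b,j}\ge0$ such that
$$\mathbb P\Big(\zeta_{b,j}>C_0\big(\sqrt{x/t_{b,j}}+x/t_{b,j}\big)\Big)\le2e^{-x}\qquad\text{for all }x>0.\tag{4}$$
Suppose also that the following hold on an event $\mathcal G$, with $j\le J_b+1$ in (i) and $j\le J_b$ elsewhere.

- (i) $W_{b,j}(p)$ is nondecreasing in $j$, and $v-r_\lambda(A_{b,j}(p))\le C_0(W^*-W_{b,j}(p))$.
- (ii) Some label $p^\circ$ of some block $b^*$ has $W_{b^*,j}(p^\circ)\ge W^*-\epsilon_{b^*,j}/2$ for all $j$.
- (iii) $w_{b,j}\tau(A_{b,j}(p))\le C_0t_{b,j}$.
- (iv) $|\hat W_{b,j}(p)-W_{b,j}(p)|\le\epsilon_{b,j}/8+\zeta_{b,j}$.

Let $K\ge0$. The expected regret incurred on $\mathcal G$ has the following bounds, with $C$ depending only on $C_0$ and $K$.

(a) If $\epsilon_{b,j}=K2^{-j}+(H/L)^{1/4}t_{b,j}^{-3/4}$, it is at most
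$$C\Big(\sqrt{HL}+\sum_b(J_b+1)(t_b+\theta)\Big).$$

(b) If $\epsilon_{b,j}=K2^{-j}+8C_0(\sqrt{x/t_{b,j}}+x/t_{b,j})$ for some $x\ge1$, and $\Delta=\Delta_{\min}/\theta$, it is at most
$$C\Big(\frac{Lx}{\Delta}+\sum_b\Big[t_b\ln\frac2\Delta+(J_b+1)(\theta+He^{-x})\Big]\Big).$$

*Proof:* See Appendix C.

### 5.2 Power-Law Search Times

Under Assumption 1 the labels will be thresholds for including a cell. Put
$$\beta=\frac1{1-\alpha},\qquad\kappa(p)=\beta(p/\alpha)^{\beta-1},\qquad W(A,p)=\kappa(p)\sum_{i\in A}(\lambda_i-p).$$

***Lemma 7:*** Let $F(p)=\sum_i(\lambda_i-p)_+$ and $h(p)=v^\beta/\kappa(p)$. Let $S^*$ be an optimal set, and $p^*=\alpha v|S^*|^{\alpha-1}$.

(a) For all $A$ and $p>0$, we have $W(A,p)\le r_\lambda(A)^\beta$ and $F(p)\le h(p)$. Moreover $F(p^*)=h(p^*)$.

(b) For $0<y\le p/2$,
$$\sum_i(y-|\lambda_i-p|)_+\le C\,h(p)(y/p)^2+2\big(h(p)-F(p)\big).$$

*Proof:* For nonempty $A$, put $q=p/\alpha$ and $z=\lambda(A)/|A|$. Convexity of $z\mapsto z^\beta$ gives
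$$W(A,p)=|A|\big(\beta q^{\beta-1}z-(\beta-1)q^\beta\big)\le|A|z^\beta=r_\lambda(A)^\beta,$$
with equality when $q=z$. Taking $A=\{i:\lambda_i>p\}$ gives $F\le h$. Taking $A=S^*$ gives equality at $p^*$.

The sum in (b) equals $F(p+y)+F(p-y)-2F(p)$. Replace the first two terms by $h$, and use $h''\le Ch(p)/p^2$ on $[p/2,3p/2]$. $\square$

Since $h(p^*)=(1/\alpha-1)p^*|S^*|$, part (b) shows that at most $C\delta|S^*|$ cells lie within $\delta p^*$ of $p^*$, for every $\delta\le1/4$. This is the margin condition, and it holds for *every* vector of rates. Relative errors of size $\delta$ in classifying individual cells therefore cost only order $\delta^2$.

The implementation has three parts.

**Scale.** Begin by playing $[k]$. After $s=1,2,4,\dots$ rounds, let $Y_s(S)$ be the total number of detections in $S$, and compute
$$Q_s=\max_{S\ne\emptyset}\frac{Y_s(S)}{|S|^\alpha},\qquad x_s=(\beta+3)k^{1-\alpha}\ln(en/s).$$
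The maximum is found by sorting. Stop the first time that $Q_s\ge2x_s$, and set $\theta=3Q_sk^\alpha/s$.

**Blocks.** Let $L=\lceil\log_2(12k^{1-\alpha}/\alpha)\rceil$. For $b=1,\dots,L$, put
$$P_b=2^{-b},\quad m_b=P_b^{-\beta},\quad\delta_b=m_b/H,\quad\ell_b=\ln(1/\delta_b),\quad J_b=\lfloor\log_2(1/\delta_b)\rfloor,\quad t_b=m_b\ell_b.$$
Block $b$ handles patrols of about $m_b$ cells. If $H<3m_L$, play arbitrarily for the remaining rounds. Otherwise give block $b$ the labels $P_b(1+q\delta_b)$ for $q=0,1,\dots,\lfloor1/\delta_b\rfloor$, and put
$$w_{b,j}=1280\cdot2^j\ell_b/P_b,\qquad\eta_{b,j}=2^{-j/2}P_b/8\qquad(0\le j\le J_b).$$

**Sets and scores.** For each block, first probe $[k]$ at exposure $w_{b,0}$. Call this stage 0, and set $A_{b,0}(p)=[k]$. Then run Algorithm 1 with
$$A_{b,j+1}(p)=\{i\in A_{b,j}(p):\hat\lambda_{b,j,i}\ge p-\eta_{b,j}\},\qquad\hat W_{b,j}(p)=\kappa(p)\sum_{i\in A_{b,j}(p)}(\hat\lambda_{b,j,i}-p).$$

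***Proposition 8:*** Take $C_0$ and $K$ sufficiently large, depending only on $\alpha$, and write $N=n\rho$. With the tolerances of Lemma 6(a), this policy satisfies, for every $\mu$,
$$\mathrm{Reg}_{n,\mu}\le C\Big(\sqrt{N\ln k}+k\ln^2(2+N/k)+\rho\ln k\,\ln(2+N)\Big).\tag{5}$$
With the tolerances of Lemma 6(b) and $x=2\ln H$, it satisfies the upper bound of Theorem 2.

*Proof:* See Appendix D.

When $\rho\le k^{1-\alpha}$, the last term of (5) is absorbed by the second, because $\ln(2+N)\le\ln k+\ln(2+N/k)$. Regret never exceeds $N$, and $\Phi_k$ is increasing. This proves the upper bound in Theorem 1.

### 5.3 Strictly Submodular Search Times

Under Assumption 2, inequality (1) lets a short initial search reduce the candidates to a single chain. Algorithm 1 can then be run with fixed sets.

***Proposition 9:*** Under Assumption 2, for fixed $\tau$ and $B$, we have $\mathcal R_n(B)\le C\sqrt{nBd_\tau}+o(\sqrt n)$, where $C$ is absolute.

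*Proof:* See Appendix E.

## 6 Discussion

We have found the minimax regret of filtered Poisson search with power-law detection probabilities, including its logarithmic factors. It consists of two costs. Choosing the scale of the patrol costs as much as a bandit problem with about $\ln k$ arms. Choosing the cells costs a squared logarithm per cell. In earlier analyses the filter enters as a penalty, polynomial in $1/\gamma_{\min}$. Under economies of scale it also restricts which actions can compete, and the long-run number of effective arms is at most of order $1+\ln(1/\gamma_{\min})$.

Our constants in Theorems 1 and 2 depend on $\alpha$, and we have not described the transition to $\sqrt{kN}$ as $\alpha\to1$. The remainder in Proposition 9 depends on $k$ and on the smallest positive bracket in (1). We assume a known horizon and Poisson counts. Whether the same gain holds for the heavy-tailed arms also considered by Grant et al. (2017) is left open.

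## A Proof of Lemma 4

Obtain $\mu^l$ from $\mu^0$ by adding $2\delta\rho g_i/a$ to each cell $i\in G_l$. Then $\mathrm{opt}_{\mu^0}=\rho$, and
$$(1+\delta)\rho\le r_{\mu^l}(S_l)\le\mathrm{opt}_{\mu^l}\le2\rho.$$
With $y(S)=g(S\setminus S_0)/\tau(S)$, we have
$$r_{\mu^0}(S)\le\rho(1-\delta y(S)),\qquad r_{\mu^l}(S)\le\rho(1+2\delta y(S)/a).$$
Fix a policy. Let $U$ be the sum of $y$ over the $n$ sets played, and write $R_l=\mathrm{Reg}_{n,\mu^l}$. It follows that
$$R_0\ge\rho\delta\,\mathbb E_0U,\qquad R_l\ge\rho\delta\,\mathbb E_l(n-2U/a)_+\quad(l\ge1).$$

Playing $S$ contributes at most $4\delta^2\rho\,g(S\cap G_l)/(a^2\tau(S))$ to $\mathrm{KL}(\mathbb P_0,\mathbb P_l)$. The $G_l$ are disjoint and avoid $S_0$, so
$$\sum_{l=1}^d\mathrm{KL}(\mathbb P_0,\mathbb P_l)\le\frac{4\delta^2\rho}{a^2}\mathbb E_0U\le\frac{4\delta R_0}{a^2}.$$
Choose $l$ with the smallest divergence, and apply (3) to $\{U\ge an/4\}$:
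$$R_0+R_l\ge\frac{an\rho\delta}8\exp\Big(-\frac{4\delta R_0}{a^2d}\Big).\tag{6}$$
For a consistent policy the left side is $o(n^\varepsilon)$ for every $\varepsilon>0$. Taking logarithms proves the second claim.

For the first claim, take $\rho=B/2$ and $\delta=(a/2)\min\{1,\sqrt{d/(n\rho)}\}$. Either $R_0\ge a^2d/(4\delta)\ge(a/2)\sqrt{n\rho d}$, or (6) gives $R_0+R_l\ge an\rho\delta/(8e)$. Both alternatives imply the claim. $\square$

## B Proof of Lemma 5

Let $u_1,\dots,u_k$ be independent and uniform on $[0,1]$, and set $\mu_i=Bk^{\alpha-1}u_i$. Then $\mathrm{opt}_\mu\le B$. We bound the regret of any policy averaged over this prior.

**Reduction to individual cells.** Let $\chi$ be the uniform distance between the empirical and true distribution functions of the $u_i$. The inequality $\mathbb P(\chi>y)\le2e^{-2ky^2}$ (Massart, 1990) gives $\mathbb E\chi\le C/\sqrt k$.

The empirical quantile function is within $\chi$ of the identity. Hence the sum of the $xk$ largest $u_i$, divided by $k$, is within $x\chi$ of $f(x)=x-x^2/2$.

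The function $\phi(x)=f(x)/x^\alpha$ satisfies $\phi''\le-\alpha(1-\alpha)$ on $(0,1]$. Its maximiser is $x^*=1-p$, where $p=\alpha/(2-\alpha)$. Taking the best $\lceil x^*k\rceil$ cells shows that
$$\mathrm{opt}_\mu/B\ge\phi(x^*)-\chi-C/k.$$
For a set $S$ of size $xk$, put $z=f(x)-u(S)/k$, so that $z+x\chi\ge0$. We have $r_\mu(S)/B=\phi(x)-z/x^\alpha$ and $z/x^\alpha\ge(z+x\chi)-\chi$. Therefore
$$\frac{\mathrm{opt}_\mu-r_\mu(S)}B\ge c(x-x^*)^2+(z+x\chi)-2\chi-C/k.\tag{7}$$

The loss from misclassifying cells relative to $p$ is
$$\Lambda(S)=\frac1k\sum_i(u_i-p)_+-\frac1k\sum_{i\in S}(u_i-p)\le\frac{(x-x^*)^2}2+z+\chi,\tag{8}$$
since the first average is at most $(x^*)^2/2+\chi$ and the second equals $x^*x-x^2/2-z$. Define
$$\mathcal L_i(S)=\frac Bk\Big[x^{-\alpha}(p-u_i)_+\mathbb 1\{i\in S\}+(u_i-p)_+\mathbb 1\{i\notin S\}\Big].$$
If $x\ge x^*/2$, then $\sum_i\mathcal L_i(S)\le CB\Lambda(S)$. Otherwise $\sum_i\mathcal L_i(S)\le2B\le CB(x-x^*)^2$. In both cases (7) and (8) give
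$$\mathrm{opt}_\mu-r_\mu(S)\ge c\sum_i\mathcal L_i(S)-CB(\chi+1/k).\tag{9}$$

**The cost of one cell.** Fix $i$ and condition on all $u_{i'}$ with $i'\ne i$. Write $x_t=|S_t|/k$. When cell $i$ is searched, its count has mean $u_iBx_t^{-\alpha}/k$. Its total exposure is thus
$$X=\frac Bk\sum_tx_t^{-\alpha}\mathbb 1\{i\in S_t\}.$$
For $0<\delta<\delta_0=\min\{p,1-p\}$, let $V_\pm$ be the expectation of $\sum_t\mathcal L_i(S_t)$ when $u_i=p\pm\delta$. Using $x_t^{-\alpha}\ge1$, we have
$$V_-=\delta\,\mathbb E_-X,\qquad V_+\ge\delta\,\mathbb E_+(M-X)_+,\qquad\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le4\delta V_-/p.$$
Put $y=\delta(V_-+V_+)$. Applying (3) to $\{X\ge M/2\}$ gives $ye^{4y/p}\ge\delta^2M/4$. Since $e^{5y/p}\ge1+ye^{4y/p}$,
$$V_-+V_+\ge\frac p{5\delta}\ln(1+\delta^2M/4).$$
Integrating over $\delta$, the prior expectation of $\sum_t\mathcal L_i(S_t)$ is at least
$$\frac p{10}\int_0^{\delta_0^2M/4}\frac{\ln(1+s)}s\,ds\ge c\,\psi(M).$$
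For the last step, the integrand is at least $1/2$ on $(0,1]$ and at least $\ln(1+s)/(1+s)$ everywhere. Summing (9) over rounds, and using $nB/\sqrt k=M\sqrt k$, completes the proof. $\square$

## C Proof of Lemma 6

Work on $\mathcal G$. Put
$$\xi_{b,j}=\epsilon_{b,j}/8+\zeta_{b,j},\qquad z_j=2(\xi_{b^*,j}-\epsilon_{b^*,j}/4)_+,\qquad Z=\sum_{j=1}^{J_{b^*}}z_j.$$

**The index of block $b^*$ is always at least $W^*-Z$.** We omit the subscript $b^*$. Call a label *live* at stage $j$ if it is at least $p_j$. If $p^\circ$ is live at stage $j$, then (ii) and (iv) show that the next index is at least $W^*+\epsilon_j/2-\xi_j\ge W^*-z_j$.

Let $M_j$ be the largest value of $W_j$ over live labels. If a live label $p$ is discarded at stage $j$, the empirical maximiser $q$ stays live, and
$$W_{j+1}(q)\ge W_j(q)\ge W_j(p)+\epsilon_j-2\xi_j.$$
If $p^\circ$ is discarded at stage $j$, this gives $M_{j+1}\ge W^*-z_j$. Applied to a label attaining $M_j$, it gives $M_{j+1}\ge M_j-z_j$. The latter also holds, by monotonicity, if that label stays live.

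Hence, at any stage $j$ after $p^\circ$ has been discarded, $M_j\ge W^*-\sum_{j'<j}z_{j'}$. The next index is at least $M_j-\xi_j+\epsilon_j\ge M_j-z_j$, which proves the claim.

**Regret of the selected sets.** A block $b$ selected at stage $j+1\ge2$ has index at least $W^*-Z$. By the pointer rule, (iv) and monotonicity,
$$W_{b,j+1}(p_{b,j+1})\ge W^*-Z-2\epsilon_{b,j}-\xi_{b,j}.$$
By (i), its regret per unit of time is at most
$$C(\epsilon_{b,j}+\zeta_{b,j}+Z).\tag{10}$$

Set aside one round of each stage that is played, and all of stage 1. As $v\le1$, these cost at most $C\sum_b(t_b+(J_b+1)\theta)$. For $1\le j\le J_b$, let $D_{b,j}$ be the remaining time spent in stage $j+1$ of block $b$. Then
$$D_{b,j}\le Ct_{b,j},\qquad\sum_{b,j}D_{b,j}\le H.$$
The first bound follows from (iii) when $j<J_b$, and from $t_{b,J_b}\ge H/2$ when $j=J_b$.

**Part (a).** Put $T=H/L$. Write $t=t_{b,j}$ and $\omega=T^{1/4}t^{-3/4}$, and omit the other subscripts. From (4) and $t\ge1$ we have $\mathbb E\zeta^4\le Ct^{-2}$, and so $\mathbb E\zeta\le Ct^{-1/2}$.

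The terms $K2^{-j}$ in (10) contribute at most $C\sum_bJ_bt_b$. For the terms $\omega+\zeta$ there are two cases.

- If $t\le T$, their expected contribution is at most $C(T^{1/4}t^{1/4}+t^{1/2})$. This sums to at most $C\sqrt T$ per block.
- If $t>T$, then $\omega+\zeta\le2T^{-1/2}+T^{3/2}\zeta^4$. The first term contributes at most $CH/\sqrt T$ in total. The second contributes at most $CT^{3/2}/t$ in expectation, which sums to at most $C\sqrt T$ per block.

Finally, $z_j\le2(\zeta-\omega/8)_+$. For $t\le T$ its expectation is at most $C\,\mathbb E\zeta^4/\omega^3\le Ct^{1/4}T^{-3/4}$. For $t>T$ it is at most $Ct^{-1/2}$. Thus $\mathbb EZ\le C/\sqrt T$, and $Z$ contributes at most $CH/\sqrt T$. Since $L\sqrt T=H/\sqrt T=\sqrt{HL}$, part (a) follows.

**Part (b).** By (4), all the inequalities $\zeta_{b,j}\le\epsilon_{b,j}/8$ hold except with probability at most $2e^{-x}\sum_bJ_b$. On the exceptional event the regret is at most $H$.

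Otherwise $Z=0$. Regret per unit of time never exceeds 1, so (10) bounds it by $C\max\{2^{-j},\sqrt{x/t_{b,j}}\}$. It is also either zero or at least $\Delta$. Block $b$ therefore contributes at most
$$C\sum_{j\ge1:\ 2^j\le C/\Delta}t_b\ +\ C\sum_{j:\ t_{b,j}\le Cx/\Delta^2}\sqrt{xt_{b,j}}\ \le\ C\Big(t_b\ln\frac2\Delta+\frac x\Delta\Big).\qquad\square$$

## D Proof of Proposition 8

Regret never exceeds $N$, so we may assume that $N/k$ exceeds a large constant.

**Step 1: the scale.** If $Y\sim\mathrm{Pois}(a)$, Markov's inequality applied to $e^{Y}$ and $e^{-Y}$ shows that $a/2-y\le Y\le2a+y$ except with probability at most $2e^{-y}$. Apply this to $Y_s(S)$, with $|S|=d$ and $y=x_sd^\alpha$. Since $u^{1-\alpha}\ln(e/u)\le\beta$ on $(0,1]$,
$$y\ge d\ln(ek/d)+d+2\ln(en/s).$$
There are at most $(ek/d)^d$ sets of size $d$. Write $q_s=s\rho k^{-\alpha}$. A union bound shows that, except with probability at most $(s/n)^2$,
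$$q_s/2-x_s\le Q_s\le2q_s+x_s.\tag{11}$$

Let $\bar s$ be the first member of $1,2,4,\dots$ with $\bar s\rho\ge6(\beta+3)k\ln(eN/k)$. Then $\bar s\le n$ and $\bar s\rho\le\rho+Ck\ln(eN/k)$. Also $n/\bar s\le N/k$, so $q_{\bar s}\ge6x_{\bar s}$.

Except with probability at most $2\bar s/n$, (11) holds at all inspection times up to $\bar s$. The procedure then stops by time $\bar s$, and at stopping $Q_s/4\le q_s\le3Q_s$. Consequently
$$1/12\le v\le1,\qquad N\le H\le12N.$$
This phase and its failure event together cost at most $3\bar s\rho$, which is within both claimed bounds.

Condition on a successful outcome, so that $\theta$ is fixed. We have $k\le m_L\le Ck$. If $H<3m_L$, the regret is at most $Ck$. Assume from now on that $H\ge3m_L$. Then $\ell_b\ge1$, $t_b\ge1$ and $t_{b,J_b}\ge H/2$.

**Step 2: badly estimated cells.** Fix a block and omit its subscript. For $p\in[P/2,2P]$ and $j\le J$,
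$$m^\alpha=mP,\qquad\kappa(p)\le\frac C{mP},\qquad h(p)\le CmP,\qquad|h'(p)|\le Cm,\qquad\delta\le2^{-j}.\tag{12}$$
Call cell $i$ *good* if
$$\big|\min\{\hat\lambda_{j,i},2P\}-\min\{\lambda_i,2P\}\big|\le\eta_j\qquad\text{for all }0\le j\le J,$$
and *bad* otherwise.

If $\lambda_i\le2P$, inequality (2) bounds the failure probability at one stage by $2\exp(-w_j\eta_j^2/(5P))=2\delta^4$. If $\lambda_i>2P$, failure means $\hat\lambda_{j,i}<2P-\eta_j$, and stochastic monotonicity gives the same bound. Since $J+1\le1/\delta$, each cell is bad with probability at most $2\delta^3$.

Define
$$E=\frac1{mP}\sum_{i\text{ bad}}\big((\lambda_i-P)_++2P\big).$$
We have $F(P)\le CmP$ and $k/m\le1/\delta$, so $\mathbb EE\le C\delta^2$. Let $\mathcal G$ be the event that $E\le\delta$ in every block. Markov's inequality gives $\mathbb P(\mathcal G^c)\le C\sum_b\delta_b\le Ck/H$, so $\mathcal G^c$ contributes at most $Ck$ to the regret.

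On $\mathcal G$ the block has at most $m$ bad cells, and each label $p$ satisfies
$$\kappa(p)\sum_{i\text{ bad}}|\lambda_i-p|\le C\delta.\tag{13}$$
For a good cell $i$, a label $p$ and $1\le j\le J+1$, the definitions give
$$\lambda_i\ge p\ \Longrightarrow\ i\in A_j(p)\ \Longrightarrow\ \lambda_i\ge p-2\eta_{j-1}.\tag{14}$$

**Step 3: the conditions of Lemma 6.** Set $W^*=v^\beta$ and
$$W_j(p)=\kappa(p)\Big[\sum_{i\in A_j(p),\ i\text{ good}}(\lambda_i-p)-\sum_{i\text{ bad}}(p-\lambda_i)_+\Big].$$
On $\mathcal G$, (13) gives
$$0\le W(A_j(p),p)-W_j(p)\le C\delta.\tag{15}$$

*Condition (i).* By (14), a good cell leaves $A_j(p)$ only if $\lambda_i<p$. Hence $W_j(p)$ is nondecreasing in $j$. With $r=r_\lambda(A_j(p))\le v$, Lemma 7(a) and (15) give
$$v-r\le\frac{v^\beta-r^\beta}{v^{\beta-1}}\le12^{\beta-1}(W^*-W_j(p)).$$

*Condition (ii).* Since $\alpha k^{\alpha-1}/12\le p^*\le1$, some block has a label $p^\circ$ with $0\le p^*-p^\circ\le\delta P$. As $F$ is nonincreasing and $F(p^*)=h(p^*)$,
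$$h(p^\circ)-F(p^\circ)\le h(p^\circ)-h(p^*)\le C\delta mP.$$
Put $y=4\eta_{j-1}\le P/2$. By (14), $A_j(p^\circ)$ contains all good cells with $\lambda_i\ge p^\circ$. Its other good cells satisfy $p^\circ-\lambda_i\le y/2\le y-|\lambda_i-p^\circ|$. Therefore
$$\frac{W_j(p^\circ)}{\kappa(p^\circ)}\ge F(p^\circ)-\sum_i(y-|\lambda_i-p^\circ|)_+-\sum_{i\text{ bad}}|\lambda_i-p^\circ|.$$
Lemma 7(b), (12) and (13) now give $W^*-W_j(p^\circ)\le C(2^{-j}+\delta)\le C2^{-j}$. This is at most $\epsilon_j/2$ for large $K$.

*Condition (iii).* Good cells of $A_1(P)$ have $\lambda_i\ge3P/4$. There are at most $4F(P/2)/P\le Cm$ such cells. Hence $|A_1(P)|\le C_1m$ on $\mathcal G$, for a constant $C_1$. Every $A_j(p)$ with $j\ge1$ is a subset of $A_1(P)$, so by (12),
$$w_j\tau(A_j(p))\le w_j(C_1m)^\alpha\le Ct_{b,j}.$$

*Condition (iv) and inequality (4).* Set
$$\zeta_j=\mathbb 1\{|A_1(P)|\le C_1m\}\ \max_p\big|\hat W_j(p)-W(A_j(p),p)\big|.$$
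For large $K$, condition (iv) follows from (15) and $\delta\le2^{-j}$.

Condition on the table entries of stages before $j$. The indicator is then fixed, and the sets $A_j(p)$ are fixed and nested. When the indicator equals one, $w_j\lambda(A_j(p))\le w_j\tau(A_j(p))\le Ct_{b,j}$.

Order the cells so that these sets are initial segments. Their total counts are jointly distributed as the values of one unit-rate Poisson process at times at most $Ct_{b,j}$. Since $\kappa(p)/w_j\le C/t_{b,j}$, inequality (2) gives (4), with no union bound over labels. The constant $C_0$ obtained in this step does not depend on $K$.

**Step 4: summation.** We have $m_b=m_L2^{-\beta(L-b)}$, $\ell_b\le\ln(H/k)+\beta(L-b)$ and $J_b+1\le C\ell_b$. Summing geometric series, the stage 0 probes cost at most
$$L\theta+C\sum_b\ell_bk^\alpha m_b^{1-\alpha}\le L\theta+Ck\ln(H/k).$$
In the same way,
$$\sum_bt_b\le Ck\ln(H/k),\qquad\sum_b(J_b+1)t_b\le Ck\ln^2(H/k).$$
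Also $L\le C\ln k$ and $\sum_b(J_b+1)\le C\ln k\ln H$. Lemma 6(a), with $\theta\le12\rho$ and $H\le12N$, now gives (5).

Lemma 6(b), with $x=2\ln H$, gives the bound
$$C\Big(\frac{\ln k}\Delta+k\ln\frac2\Delta+\theta\ln k\Big)\ln H.$$
We have $k\ln(2/\Delta)\le k\ln(2k)+1/\Delta$ and $1/\Delta\le12\rho/\Delta_{\min}$. This proves the upper bound of Theorem 2. $\square$

## E Proof of Proposition 9

Let $\sigma>0$ be the minimum of the bracket in (1) over non-nested pairs. Put $\bar\tau=\tau([k])$ and $\varepsilon=\sigma/(5\bar\tau^2)$.

**Reduction to a chain.** Play $[k]$ until at least $M=\lceil n^{1/4}\rceil$ objects have been detected, or the horizon ends. Embedding the counts in a Poisson process shows that the expected number of rounds is at most $1+M/r_\mu([k])$. Since $r_\mu([k])\ge\rho/\bar\tau$, the cost is at most $B+M\bar\tau=o(\sqrt n)$.

Given the totals in each round, the detected locations are independent with law $\pi=\mu/\mu([k])$. Let $\hat\pi$ be their empirical law. By Hoeffding's inequality, the probability that the phase completes with $\max_S|\hat\pi(S)-\pi(S)|>\varepsilon$ is at most $2^{k+1}e^{-2M\varepsilon^2}$. This event contributes $o(1)$ to the regret, uniformly in $\mu$. Outside it, the family
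$$\mathcal C=\{S\ne\emptyset:\ r_{\hat\pi}(S)\ge\mathrm{opt}_{\hat\pi}-2\varepsilon\}$$
contains every set that is optimal for $\mu$.

The family $\mathcal C$ is a chain. Indeed, $\mathrm{opt}_{\hat\pi}\ge1/\bar\tau$, so applying (1) to $\hat\pi$ and two non-nested members would give $4\varepsilon\bar\tau\ge\sigma/\bar\tau$. This contradicts the choice of $\varepsilon$.

**Running Algorithm 1.** Go through $\mathcal C$ in increasing order. Start a new block whenever $\tau$ reaches twice its value $\tau_b$ on the first set of the current block. This produces $L\le d_\tau$ blocks. Label the sets in each block so that larger sets have smaller labels, and keep them fixed at all stages. For large $n$, take
$$\theta=B,\qquad t_b=1,\qquad J_b=\lceil\log_2H\rceil,\qquad w_{b,j}=2^j/\tau_b,\qquad K=0.$$
For a label carrying the set $A$, use $\hat W=r_{\hat\lambda}(A)$ and $W=r_\lambda(A)$. Let $W^*=v\le1$, and let $\zeta_{b,j}$ be the largest value of $|\hat W-W|$ in block $b$ at stage $j$.

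Conditions (i), (ii) and (iv) of Lemma 6 are immediate. Each set $A$ in block $b$ satisfies
$$t_{b,j}\le w_{b,j}\tau(A)\le2t_{b,j},\qquad w_{b,j}\lambda(A)\le2t_{b,j}.$$
This gives (iii). As the sets are nested, it also gives (4) through (2), with an absolute constant $C_0$. Lemma 6(a) bounds the remaining regret by $C\sqrt{nBd_\tau}+O(\ln n)$, with $C$ absolute. $\square$
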